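# Confidence Sets for Smoothed Impulse Responses: Uniform Coverage, and Dominance at Large Effective Rank

Claude

*Autonomous unpublished manuscript*

**Abstract:** Plagborg-Møller (2016) obtains confidence sets for impulse responses by inverting tests based on a data-tuned shrinkage estimator. His uniform coverage results concern projection penalties, and he conjectures that they extend to general quadratic penalties. For a fixed number $n$ of horizons and a uniformly asymptotically normal initial estimator, I prove the conjecture for joint sets based on the sup-t or the quadratic statistic. For marginal sets it can fail, even with a projection penalty, and I prove it under two nondegeneracy conditions. I also show that, with inverse-variance weights, the quadratic joint set lies strictly inside the Wald ellipsoid recentered at the shrinkage estimate. This holds for every data realization, provided the effective rank of the penalty is at least $Cn^{3/4}$, where the unspecified constant $C$ depends only on the confidence level. For this inclusion the order $n^{3/4}$ is best possible.

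*Keywords:* impulse response function, shrinkage, Stein effect, test inversion, unbiased risk estimate, uniform inference.

## 1 Introduction

Local projection estimates of impulse response functions (IRFs) are noisy, and a common remedy is to penalize their roughness (Jordà, 2005; Barnichon & Brownlees, 2019). This complicates inference, because the smoothed estimate is biased and the penalty weight depends on the data. Plagborg-Møller (2016), henceforth PM, selects the weight by minimizing an unbiased risk estimate (URE) and then inverts tests with simulated critical values. His Propositions 3 and 4 assert uniform asymptotic coverage when the penalty is an orthogonal projection. That restriction excludes the second difference penalty defining his smooth impulse response function (SmIRF) estimator. He conjectures that coverage holds in general, and he leaves open when the sets are smaller than the Wald set.

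This paper addresses both questions. On coverage, I work under PM's assumption of uniform asymptotic normality, with the number of horizons $n$ fixed. Joint sets based on the sup-t or quadratic statistic are valid for every penalty matrix and all weight matrices. Marginal sets need an additional condition, which is missing even from PM's projection result: in a three-dimensional example, a nominal 90% set has limiting coverage of at most 86.4%. When the estimator and the URE use the same weights, an arbitrarily small modification of the statistic restores correct coverage without that condition.

On volume, I show that the critical value of the quadratic statistic is below its unshrunk counterpart at every parameter value. The result requires equal weights and a penalty of effective rank at least $Cn^{3/4}$. With inverse-variance weights, $C$ depends only on the confidence level, and the shrinkage set has smaller volume than the Wald ellipsoid for every data realization. For other weights, $C$ also depends on a condition number. The SmIRF penalty qualifies when $n$ is large and the covariance matrix is well conditioned. In that case the expected volume ratio is exponentially small in $n$ at smooth IRFs. I do not compute $C$, so the volume result gives no guarantee at a particular horizon count such as $n=25$.

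**Literature.** Hwang & Casella (1982) prove that recentering the usual confidence sphere at a positive-part James-Stein estimator can raise its coverage everywhere. Casella & Hwang (1987) treat shrinkage towards a subspace. Reduced-volume sets are studied by Berger (1980), Shinozaki (1989), and Tseng & Brown (1997), and Samworth (2005) starts from the set that inverts the James-Stein loss. Casella & Hwang (2012) survey this work. To my knowledge, no earlier dominance result covers a set built on a URE-tuned smoother with a general penalty. Such an estimator has no closed form and can be discontinuous in the data (Tibshirani & Rosset, 2019).

Uniform approximation of the loss by the URE goes back to Li (1986), Kneip (1994), and Beran & Dümbgen (1998), and part (i) of my Proposition 1 adapts that idea. It cannot by itself deliver dominance, since its error is of order $\sqrt n$, whereas the gain from shrinkage vanishes at rough IRFs. My coverage proofs follow PM in using the subsequence method of Andrews, Cheng & Guggenberger (2020). Generic uniqueness of the URE minimizer also figures in the risk analysis of Adusumilli, Kasy & Wilson (2026).

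**Outline.** Section 2 defines the procedures. Section 3 states the volume and coverage results, and Section 4 lists open problems. Appendix A collects auxiliary results, and Appendix B contains the proofs.

## 2 Overview

All procedures in this section are PM's, apart from the parameter $\kappa$ in Section 2.2 and the dependence of the weights on the covariance matrix.

### 2.1 Shrinkage estimators

Let $\hat\beta\in\mathbb R^n$ be an initial IRF estimate from a sample of size $T$, with positive definite asymptotic variance estimate $\hat\Sigma$. I define the procedures for a generic pair $(x,\Sigma)$, which in applications is $(\sqrt T\hat\beta,\hat\Sigma)$.

Fix a penalty matrix $M\neq0$ with $n$ columns. Only $M'M$ matters, so $M$ may be taken to have full row rank. The weight matrices $W,\tilde W$ are symmetric positive definite and may be continuous functions of $\Sigma$. Put $A=W^{-1}M'M$ and

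$$\Theta(\lambda)=(I+\lambda A)^{-1},\qquad S(\lambda)=I-\Theta(\lambda)=W^{-1}M'(\lambda^{-1}I+MW^{-1}M')^{-1}M, \tag{1}$$

extended by continuity to $\lambda\in[0,\infty]$. The matrix $\Theta(\infty)$ is a projection onto $\ker M$. Up to a constant, the URE is

$$\hat R(\lambda,x)=B(\lambda,x)-2t(\lambda),\qquad B(\lambda,x)=\|S(\lambda)x\|_{\tilde W}^2,\qquad t(\lambda)=\operatorname{tr}\{\tilde WS(\lambda)\Sigma\}.$$

Let $\hat\lambda=\hat\lambda(x,\Sigma)$ be its smallest minimizer on $[0,\infty]$. The shrinkage estimator is $\hat\theta(x,\Sigma)=\Theta(\hat\lambda)x$. Note that $\hat R(\hat\lambda,x)\le\hat R(0,x)=0$. SmIRF uses the $(n-2)\times n$ second difference matrix as $M$, with $W=\tilde W=I$.

### 2.2 Confidence sets

**Joint sets.** Fix $\alpha\in(0,1)$. Let $g$ be either the sup-t or the quadratic statistic,

$$g_\infty(v,\Sigma)=\max_i|v_i|/\sqrt{\Sigma_{ii}},\qquad g_2(v,\Sigma)=\|v\|^2_{\tilde W}.$$

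Write $q(\theta,\Sigma)$ for the $1-\alpha$ quantile of $g(\hat\theta(\theta+U,\Sigma)-\theta,\Sigma)$ when $U\sim N(0,\Sigma)$. The joint set is

$$\mathcal C(x,\Sigma)=\{\theta:\ g(\hat\theta(x,\Sigma)-\theta,\Sigma)\le q(\theta,\Sigma)\}.$$

**Marginal sets.** For inference on $s'\theta$, $s\ne0$, let $\sigma_s^2=s'\Sigma s$ and $\zeta=\Sigma s/\sigma_s^2$. Given $\kappa\ge0$, define

$$J(x,\mu)=(s'\hat\theta(x,\Sigma)-\mu)^2+\kappa(s'x-\mu)^2 .$$

Given $\delta\in[0,\alpha]$, let $z_\delta$ be the $1-\delta/2$ standard normal quantile, and let $z$ be standard normal conditioned on $|z|\le z_\delta$. The set $\mathcal C_s(x,\Sigma)$ consists of all $\mu$ such that $|s'x-\mu|\le\sigma_sz_\delta$ and $J(x,\mu)$ is at most the $\frac{1-\alpha}{1-\delta}$ quantile of

$$J\big(x+\zeta(\mu+\sigma_sz-s'x),\,\mu\big).$$

With $\kappa=0$, the choices $\delta=0$ and $\delta>0$ give PM's two marginal sets.

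The feasible sets for $\beta$ and $s'\beta$ are $\hat{\mathcal C}=T^{-1/2}\mathcal C(\sqrt T\hat\beta,\hat\Sigma)$ and $\hat{\mathcal C}_s=T^{-1/2}\mathcal C_s(\sqrt T\hat\beta,\hat\Sigma)$.

## 3 Volume and coverage

I first compare volumes in the normal model, where $\mathcal C$ is valid by construction. I then drop normality and the knowledge of $\Sigma$.

### 3.1 Finite-sample normal model

**Model.** Let $X\sim N(\theta^\dagger,\Sigma)$ with $\Sigma$ known. Throughout this subsection $\tilde W=W$ and $g=g_2$, and I suppress the argument $\Sigma$. The benchmark is the unshrunk set

$$\mathcal C_0(x)=\{\theta:\|x-\theta\|_W^2\le q_0\},$$

where $q_0$ is the $1-\alpha$ quantile of $\|U\|_W^2$. For $W=\Sigma^{-1}$ it is the Wald ellipsoid.

Rescaling $W$ or $M$ changes neither the estimator nor the sets, so I normalize $\rho(W\Sigma)=\rho(A)=1$, where $\rho$ denotes the largest eigenvalue. Define

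$$\tau=\operatorname{tr}(M\Sigma M'),\qquad D(\theta)=\frac{\tau^2}{\|A\theta\|_W^2+3\tau},\qquad R^*(\theta)=\min_\lambda E\|\Theta(\lambda)(\theta+U)-\theta\|_W^2 .$$

I call $\tau\in(0,n]$ the *effective rank* of the penalty. For $W=\Sigma^{-1}$ it equals $\operatorname{tr}(M\Sigma M')/\rho(M\Sigma M')$ in the original units.

**Proposition 1.** *Let $\tilde W=W$ and $g=g_2$.*

*(i) There is a constant $C_1$, depending only on $\alpha$, such that $|q(\theta)-R^*(\theta)|\le C_1\sqrt n$ for all $\theta$.*

*(ii) For each $K\ge1$ there is a constant $C=C(\alpha,K)$ with the following property. If the eigenvalues of $W\Sigma$ lie in $[1/K,1]$ and $\tau\ge Cn^{3/4}$, then*

$$q(\theta)\le q_0-\tfrac12D(\theta)<q_0\qquad\text{for all }\theta\in\mathbb R^n.$$

With $W=\Sigma^{-1}$ we may take $K=1$ for every covariance matrix. The proposition bounds the shrinkage set by an explicit ellipsoid.

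**Corollary 1.** *Under the conditions of Proposition 1(ii), with $C$ enlarged if necessary, for every $x$,*

$$\mathcal C(x)\subset\mathcal E(x):=\big\{\theta:\|\theta-\hat\theta(x)\|_W^2\le q_0-\tfrac12\hat D\big\},\qquad \hat D=\frac{\tau^2}{(\|A\hat\theta(x)\|_W+\sqrt{q_0})^2+3\tau}.$$

*Hence $\mathcal E$ has coverage at least $1-\alpha$. Moreover, $\operatorname{vol}\mathcal E(x)/\operatorname{vol}\mathcal C_0\le e^{-\hat D/8}<1$ for every $x$, and*

$$E\,\frac{\operatorname{vol}\mathcal E(X)}{\operatorname{vol}\mathcal C_0}\le\exp\left\{-\frac{\tau^2}{16\|A\theta^\dagger\|_W^2+216n}\right\}+e^{-n/2}.$$

**Examples.** Before normalization, the second difference matrix has $\operatorname{tr}(M'M)=6(n-2)$ and $\rho(M'M)\le16$. If $\Sigma$ has condition number at most $K$, it follows that $\tau\ge3(n-2)/(8K)$, both for $W=I$ and for $W=\Sigma^{-1}$.

Inverse-variance weights can also accommodate ill-conditioned covariances. If $\Sigma_{ij}=\min\{i,j\}$ for $1\le i,j\le n$, then $M\Sigma M'$ is tridiagonal with entries $(-1,2,-1)$, so $\tau\ge(n-2)/2$.

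In all these cases Corollary 1 applies for large $n$. Since $\|A\theta\|_W\le\|M\theta\|$ after normalization, the expected volume ratio decays exponentially whenever $\|M\theta^\dagger\|^2=O(n)$.

**Sharpness.** A fixed dimension threshold suffices for James-Stein recentering. General penalties require more, because the URE can have two competing minima, and the estimator then behaves like a pretest estimator.

**Proposition 2.** *For each $\alpha$ there is an $\eta>0$ such that the following holds for all large $n$, with $W=\tilde W=\Sigma=I$ and $g=g_2$. Some penalty has $\tau\ge\eta n^{3/4}$ and yet $q(\theta)>q_0$ for some $\theta$. For that penalty and some $x$, the set $\mathcal C(x)$ is not contained in the Wald ball recentered at $\hat\theta(x)$.*

The quadratic statistic is also needed. If $M=W=\Sigma=I$ and $\theta=\sqrt n\,e_1$, the first coordinate of $\hat\theta-\theta$ is $-(\frac12+o_p(1))\sqrt n$. The sup-t critical value then far exceeds its unshrunk counterpart, which is of order $\sqrt{\log n}$.

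### 3.2 Asymptotic uniform coverage

Now $n$ is fixed, and $W$ and $\tilde W$ may differ. The following is PM's Assumption 2, with a general compact set of covariance matrices.

**Assumption 1.** *The law of the data is indexed by $(\beta,\Sigma,\gamma)\in\mathbb R^n\times\mathcal S\times\Gamma$, where $\mathcal S$ is a compact set of positive definite matrices. Along every subsequence of sample sizes and every parameter sequence $(\beta_T,\Sigma_T,\gamma_T)$,*

$$\sqrt T\,\hat\Sigma^{-1/2}(\hat\beta-\beta_T)\xrightarrow{d}N(0,I),\qquad\hat\Sigma-\Sigma_T\xrightarrow{p}0 .$$

**Joint sets.** No restriction on the penalty is required.

**Proposition 3.** *Let Assumption 1 hold and let $g\in\{g_\infty,g_2\}$. For all $M$, $W$, and $\tilde W$,*

$$\liminf_{T\to\infty}\ \inf_{\beta,\Sigma,\gamma}\operatorname{Prob}(\beta\in\hat{\mathcal C})=1-\alpha .$$

*If no coordinate vanishes identically on $\ker M$, or if $g=g_2$ and $\ker M\ne\{0\}$, then also*

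$$\sup_{\beta,\Sigma,\gamma}\big|\operatorname{Prob}(\beta\in\hat{\mathcal C})-(1-\alpha)\big|\to0.$$

The stronger conclusion applies to SmIRF, whose kernel contains the constant vectors. Furthermore, the inclusion in Corollary 1 is a deterministic statement about $(x,\Sigma)$. With $W=\tilde W=\hat\Sigma^{-1}$, the feasible quadratic set is therefore uniformly valid, and it is smaller than the feasible Wald ellipsoid in every sample whose $\hat\Sigma$ meets the rank condition. Neither property needs normal data.

**Marginal sets.** Here some conditions are needed.

**Proposition 4.** *Let Assumption 1 hold. Suppose that, for every $\Sigma\in\mathcal S$, (a) $\operatorname{tr}(\tilde WA\Sigma)\ne0$, and (b) $\kappa>0$ or $s'\Theta(\infty)\Sigma s\ne0$. Then, for all $\delta\in[0,\alpha]$,*

$$\sup_{\beta,\Sigma,\gamma}\big|\operatorname{Prob}(s'\beta\in\hat{\mathcal C}_s)-(1-\alpha)\big|\to0 .$$

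Condition (a) is automatic when $\tilde W=W$. In that case any fixed $\kappa>0$ gives uniform coverage without further assumptions, although the set is no longer guaranteed to contain the point estimate. Condition (b) cannot be dropped.

**Proposition 5.** *Let $\alpha<1/2$ and $\kappa=\delta=0$. There is a model satisfying Assumption 1, with $n=3$, $W=\tilde W=I$, and a projection penalty, in which*

$$\limsup_{T\to\infty}\operatorname{Prob}(s'\beta\in\hat{\mathcal C}_s)\le1-1.36\,\alpha$$

*for some $s$ and some fixed parameter value.*

Thus PM's Proposition 4 does not hold as stated. When (b) fails, the limiting statistic can be flat in $s'x$ on the event of full shrinkage. The error in $\hat\Sigma$, however small, then determines which tail is rejected, and that error may depend on $\hat\beta$.

## 4 Topics for future research

A usable numerical value of $C$ in Proposition 1 would require sharper estimates than mine. Proposition 2 shows that the order $n^{3/4}$ is needed for inclusion in the recentered Wald set, but it does not rule out smaller volume under a weaker condition. Finally, my coverage results hold $n$ fixed. Letting $n$ grow with $T$ at an explicit rate would call for a quantitative version of Lemma 1 below.

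## A Technical appendix

### A.1 Notation and standard facts

I write $\|v\|_W^2=v'Wv$ and $\|v\|=\|v\|_I$, and $e_i$ is the $i$-th unit vector. "Null" and "almost every" refer to Lebesgue measure. The $p$ quantile of a distribution function $F$ is $\inf\{y:F(y)\ge p\}$.

A polynomial $Y$ of degree at most two in Gaussian variables satisfies $(EY^4)^{1/4}\le3(EY^2)^{1/2}$ (Janson, 1997, Ch. 5).

Let $F_n$ and $f_n$ be the distribution function and density of the $\chi_n$ law. By Stirling's formula, $f_n(\sqrt n+y)\to\pi^{-1/2}e^{-y^2}$ locally uniformly. Also, $f_n$ and $|f_n'|$ are bounded uniformly in $n\ge3$. Indeed, with $m=\sqrt{n-1}$, the inequality $(\log f_n)''\le-1$ gives $f_n(y)\le f_n(m)e^{-(y-m)^2/2}$, and differentiation gives $|f_n'(y)|\le|y-m|\{f_n(y)+2f_{n-1}(y)\}$.

### A.2 Regularity of the URE minimizer

Call $\lambda\in(0,\infty]$ *stationary at $x$* if the derivative of $\hat R(\cdot,x)$ with respect to $1/\lambda$ vanishes there.

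The matrix $A$ is diagonalizable with nonnegative eigenvalues. If $Ax=ax$ with $a>0$, then $B(\lambda,x)=\{\lambda a/(1+\lambda a)\}^2\|x\|^2_{\tilde W}$. A nonzero polynomial vanishes only on a null set, so we obtain:

$(\ast)$ Any given $\lambda\in(0,\infty]$ is stationary only on a null set of $x$. For given $\lambda\ne\lambda'$, the quadratic form $B(\lambda,\cdot)-B(\lambda',\cdot)$ is nonzero.

**Lemma 1.** *Fix $\Sigma$.*

*(a) For almost every $x$, the maps $\hat\lambda$ and $\hat\theta$ are continuous at $(x,\Sigma)$.*

*(b) For almost every $x$ with $\hat\lambda(x,\Sigma)=\infty$, we have $\hat\lambda=\infty$ on a neighborhood of $(x,\Sigma)$.*

*(c) If $\Sigma_T\to\Sigma$ and $\|Mx_T\|\to\infty$, then $\hat\theta(x_T,\Sigma_T)-x_T\to0$.*

*Proof.* (a) The URE is jointly continuous and $[0,\infty]$ is compact, so it suffices to show that the minimizer is almost everywhere unique. If $t\equiv0$, it is uniquely $0$ whenever $Mx\neq0$. Otherwise $t$ is a nonconstant rational function.

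The function $V(x)=\min_\lambda\hat R(\lambda,x)$ is locally Lipschitz, hence differentiable almost everywhere. At a point of differentiability, $x'\nabla V(x)=2B(\lambda,x)$ for every minimizer $\lambda$. All minimizers then share the same value of $B$, and so of $t$.

Let $\Lambda$ be the finite set of $\lambda\in(0,\infty)$ with $t'(\lambda)=0$ or $t(\lambda)\in\{t(0),t(\infty)\}$. Discard the null set on which $V$ is not differentiable, or $Mx=0$, or a point of $\Lambda$ is stationary. Since $B(0,x)<B(\infty,x)$, two distinct minimizers must both lie in $(0,\infty)\setminus\Lambda$.

By the implicit function theorem, the pairs of distinct points of $(0,\infty)\setminus\Lambda$ with equal $t$ are covered by countably many analytic arcs $\lambda'=\psi(\lambda)\ne\lambda$. By $(\ast)$, for almost every unit vector $\omega$, the analytic function $B(\lambda,\omega)-B(\psi(\lambda),\omega)$ is not identically zero on any arc. Along the ray $\{r\omega:r>0\}$, only countably many $\lambda$ can therefore belong to a tie. Each is stationary for at most one $r$, because $r^2\partial_\lambda B(\lambda,\omega)=2t'(\lambda)\ne0$. Integration in polar coordinates shows that ties form a null set.

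(b) By (1), the derivative of $\hat R$ with respect to $\ell=1/\lambda$ is jointly continuous in $(\ell,x,\Sigma)$, including at $\ell=0$. By $(\ast)$, it is strictly positive at $\ell=0$ for almost every $x$ with $\hat\lambda=\infty$. By (a), the minimizers at nearby $(x,\Sigma)$ have small $\ell$. The derivative is still positive there, so they have $\ell=0$.

(c) Put $v=\hat\lambda/(1+\hat\lambda)$. Near $\Sigma$, the positive eigenvalues of $A$ are bounded away from $0$ and $\infty$. Hence $|t(\hat\lambda)|\le c_1v$ and $B(\hat\lambda,x)\ge c_2v^2\|Mx\|^2$ for positive constants $c_1,c_2$. Since $B(\hat\lambda,x)\le2t(\hat\lambda)$, we get $\|\hat\theta-x\|_{\tilde W}^2=B(\hat\lambda,x)\le4c_1^2/(c_2\|Mx\|^2)$. □

### A.3 Level sets of the test statistics

**Lemma 2.** *Fix $\Sigma$.*

*(a) For any norm $\|\cdot\|_*$, any $\theta$, and any $k\ge0$, the set of $x$ with $\hat\lambda<\infty$ and $\|\hat\theta(x,\Sigma)-\theta\|_*=k$ is null.*

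*(b) Under conditions (a) and (b) of Proposition 4, there is a null set $\mathcal N$ such that, for all $\nu,\mu,k$, only finitely many points $x\notin\mathcal N$ on the line $\{\nu+\zeta u:u\in\mathbb R\}$ satisfy $J(x,\mu)=k$.*

*Proof.* (a) On $\{\hat\lambda=0\}$ the set lies in a sphere of the norm, which is null. This covers the case $t\equiv0$, so assume $t\not\equiv0$. If $0<\hat\lambda<\infty$ and $y=\hat\theta$, then $x=(I+\hat\lambda A)y$, and $\hat\lambda$ solves the first order condition

$$\lambda(Ay)'\tilde WA(I+\lambda A)^{-1}y=t'(\lambda). \tag{2}$$

The left side is rational in $\lambda$ with at most simple poles. The right side is a nonzero linear combination of the functions $(1+\lambda a)^{-2}$, with $a$ ranging over the distinct positive eigenvalues of $A$, so it has a double pole. Thus (2) has finitely many solutions for each $y$.

Write $y=\theta+k\omega/\|\omega\|_*$, with $\omega$ on the Euclidean unit sphere. By Fubini's theorem, the pairs $(\omega,\lambda)$ solving (2) have measure zero in an $n$-dimensional manifold. Their image under the locally Lipschitz map $(\omega,\lambda)\mapsto(I+\lambda A)y$ is null.

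(b) Consider the polynomial

$$p_\lambda(u)=\{s'\Theta(\lambda)(\nu+\zeta u)-\mu\}^2+\kappa(s'\nu+u-\mu)^2-k .$$

Its quadratic coefficient $\{s'\Theta(\lambda)\zeta\}^2+\kappa$ is rational in $\lambda$ and positive at $0$ and $\infty$. It therefore has finitely many zeros, none of which depends on $(\nu,\mu,k)$. Let $\mathcal N$ be the null set on which one of them is stationary. For every other $\lambda$, the polynomial $p_\lambda$ has two complex roots.

The product of $\partial_\lambda\hat R(\lambda,\nu+\zeta u)$ over these two roots $u$ is symmetric in the roots, hence rational in $\lambda$. As $\lambda\to0$ the roots stay bounded, so the product tends to $4t'(0)^2=4\{\operatorname{tr}(\tilde WA\Sigma)\}^2\ne0$. The product thus has finitely many zeros.

If $x=\nu+\zeta u\notin\mathcal N$ and $J(x,\mu)=k$, then $p_{\hat\lambda}(u)=0$, and $\hat\lambda$ is $0$, $\infty$, or one of those zeros. Each possibility allows at most two values of $u$. □

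## B Proofs

### B.1 Proof of Proposition 1

After the change of variables $x\mapsto W^{1/2}x$, we may assume that $W=I$, that $A$ is symmetric with $0\preceq A\preceq I$, that $\Sigma\preceq I$, and that $\tau=\operatorname{tr}(A\Sigma)$. In part (ii) also $\Sigma\succeq I/K$. Fix $\theta$ and write

$$X=\theta+U,\qquad G=S(\hat\lambda)X,\qquad L=\|U-G\|^2,$$

so that $q(\theta)$ is the $1-\alpha$ quantile of $L$. From $\hat R(\hat\lambda,X)\le0$ we get

$$\|G\|^2\le2n. \tag{3}$$

**Step 1: Part (i).** With $S=S(\lambda)$, let $R(\lambda)=\|S\theta\|^2+\operatorname{tr}\{(I-S)^2\Sigma\}$ be the risk at fixed $\lambda$. For $j=1,2$, put

$$Y_j(\lambda)=U'S^jU-\operatorname{tr}(S^j\Sigma)+j\,\theta'S^jU.$$

Expanding squares gives

$$\hat R(\lambda,X)+\operatorname{tr}\Sigma=R(\lambda)+Y_2(\lambda),\qquad L=\|U\|^2+\hat R(\hat\lambda,X)-2Y_1(\hat\lambda). \tag{4}$$

The function $\varphi(\lambda)=\operatorname{tr}S+\|S\theta\|^2$ is continuous and strictly increasing. For $0\le v'\le v\le1$ we have $(v^j-v'^j)^2\le v^2-v'^2\le2(v-v')$. Setting $\Delta=S(\lambda)^j-S(\lambda')^j$ and diagonalizing $A$, we find

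$$\operatorname{Var}\{Y_j(\lambda)-Y_j(\lambda')\}\le2\operatorname{tr}\Delta^2+4\|\Delta\theta\|^2\le4|\varphi(\lambda)-\varphi(\lambda')|.$$

Given $V>0$, split $\{\lambda:\varphi(\lambda)\le V\}$ into $2^l$ intervals of equal $\varphi$-length. By Appendix A.1, the increment of $Y_j$ over each has $L^4$ norm at most $6(2^{-l}V)^{1/2}$. The largest absolute increment thus has mean at most $6\cdot2^{-l/4}\sqrt V$. Since $Y_j$ is continuous and $Y_j(0)=0$, summing over $l\ge0$ yields

$$E\sup_{\varphi(\lambda)\le V}|Y_j(\lambda)|\le38\sqrt V. \tag{5}$$

A minimizer of $R$ has $\varphi\le2n$, because $R^*(\theta)\le\operatorname{tr}\Sigma\le n$. By (3), $\varphi(\hat\lambda)\le5n+2\|U\|^2$. On the event $\|U\|^2\le kn$, which has probability at least $1-1/k$, both minimizers satisfy $\varphi\le V:=(5+2k)n$. On that event, (4) gives

$$|L-R^*(\theta)|\le\big|\|U\|^2-\operatorname{tr}\Sigma\big|+\sup_{\varphi\le V}|Y_2|+2\sup_{\varphi\le V}|Y_1| .$$

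Now use $\operatorname{Var}\|U\|^2\le2n$, the bound (5), and Markov's inequality. For $k$ and $C_1$ large in terms of $\alpha$, the probability that $|L-R^*(\theta)|>C_1\sqrt n$ is less than $\min\{\alpha,1-\alpha\}$. This proves (i).

**Step 2: Large $D(\theta)$.** We have $\lambda A-\lambda^2A\preceq S$ and $S^2\preceq\lambda^2A^2\preceq\lambda^2A$. Therefore

$$R(\lambda)-\operatorname{tr}\Sigma\le\lambda^2(\|A\theta\|^2+3\tau)-2\lambda\tau,$$

and minimizing gives $R^*(\theta)\le\operatorname{tr}\Sigma-D(\theta)$. By Chebyshev's inequality, $|q_0-\operatorname{tr}\Sigma|$ is at most a constant depending on $\alpha$ times $\sqrt n$. Part (i) now yields

$$q(\theta)\le q_0-D(\theta)+C_2\sqrt n$$

with $C_2=C_2(\alpha)$. This proves (ii) when $D(\theta)\ge2C_2\sqrt n$.

**Step 3: A pathwise bound for small $D(\theta)$.** Assume from now on that $D(\theta)<2C_2\sqrt n$. Constants in $O(\cdot)$ depend only on $(\alpha,K)$. The symbol $o(1)$ denotes a quantity bounded by a function of $(\alpha,K,C)$ that vanishes as $C\to\infty$. Since $\tau\le n$, we have $n\ge C^4$.

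Put $N=\|A\theta\|$. The assumption gives $N^2+3n>C^2n/(2C_2)$, so $N>0$ for large $C$. Define

$$e=A\theta/N,\qquad\varepsilon=\sqrt n/N,\qquad\lambda_0=\tau/N^2,\qquad d=\tau^2/N^2=\lambda_0\tau.$$

Then $\varepsilon=o(1)$, $\lambda_0\le\varepsilon^2$, and $D(\theta)\le d\le(1+3\varepsilon^2)D(\theta)=O(\sqrt n)$. It suffices to prove

$$\operatorname{Prob}(L\le q_0-d/2)\ge1-\alpha. \tag{6}$$

Because $d$ can be arbitrarily small, every error in probability must be bounded by a multiple of $d$.

Suppose $\|U\|\le2\sqrt n$. Then $\|AX\|=N(1+O(\varepsilon))$. Since $\|G\|\ge\|AX\|\hat\lambda/(1+\hat\lambda)$, inequality (3) implies $\hat\lambda=O(\varepsilon)$. Also $\hat\lambda>0$, as $\partial_\lambda\hat R(0,X)=-2\tau$. The first order condition reads

$$\hat\lambda\,X'A^2(I+\hat\lambda A)^{-3}X=\operatorname{tr}\{A(I+\hat\lambda A)^{-2}\Sigma\}.$$

Its two sides equal $\hat\lambda N^2(1+O(\varepsilon))$ and $\tau(1+O(\varepsilon))$, so $\hat\lambda=\lambda_0(1+O(\varepsilon))$. Consequently $\|G\|^2\le\hat\lambda^2\|AX\|^2=d(1+O(\varepsilon))$.

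The identity $G=\hat\lambda AX-\hat\lambda AG$ gives

$$U'G=\hat\lambda N\,e'U+\hat\lambda U'AU-\hat\lambda U'AG .$$

Here $\hat\lambda N=\sqrt d\,(1+O(\varepsilon))$, and the last term is $O(\lambda_0\sqrt{nd})=O(\varepsilon d)$. Thus, for large $C$ and a constant $c=O(1)$,

$$L\le\|U\|^2-1.9\lambda_0U'AU-2\sqrt d\,(e'U-c\varepsilon|e'U|)+1.1d\qquad\text{whenever }\|U\|\le2\sqrt n. \tag{7}$$

**Step 4: Removing the linear term.** Write $U=rw$ with $w=\Sigma^{1/2}\omega$, where $r\sim\chi_n$ and $\omega$ is independent and uniform on the unit sphere. Set

$$a=\|w\|^2-1.9\lambda_0w'Aw,\qquad b=\sqrt d\,(e'w-c\varepsilon|e'w|),\qquad q_1=q_0-1.6d .$$

For large $C$ we have $1/K\le\|w\|^2\le1$, $a=(1+o(1))\|w\|^2$, $|b|\le2\sqrt d\,|e'w|$, and $q_1=\operatorname{tr}\Sigma+O(\sqrt n)>0$.

Consider the event $r\le\sqrt{q_1/a}+b/a$. On it, $ar^2-2br\le q_1$, and also

$$\|U\|\le(1+o(1))(\sqrt{q_1}+2\sqrt d)\le2\sqrt n.$$

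By (7), the event implies $L\le q_0-d/2$. Taylor's theorem and the bound on $f_n'$ now give

$$\operatorname{Prob}(L\le q_0-d/2)\ge EF_n\big(\sqrt{q_1/a}\big)+E\big[f_n\big(\sqrt{q_1/a}\big)\,b/a\big]-O(Eb^2).$$

Since $a$ is even in $w$, the term $\sqrt d\,e'w$ of $b$ contributes nothing to the second expectation. As $E(e'w)^2\le1/n$, the rest of $b$ contributes $O(\varepsilon\sqrt{d/n})=O(d/\tau)$, and $Eb^2\le4d/n$. Therefore

$$\operatorname{Prob}(L\le q_0-d/2)\ge EF_n\big(\sqrt{q_1/a}\big)-o(1)\,d/\sqrt n. \tag{8}$$

**Step 5: The gain from the quadratic term.** Note that $1-\alpha=EF_n(\sqrt{q_0}/\|w\|)$. Let $H$ be the event $w'Aw/\|w\|^2\ge0.95\,\tau/\operatorname{tr}\Sigma$. The ratio on the left equals $U'AU/\|U\|^2$. Its numerator has mean $\tau$ and variance at most $2\tau$. Its denominator has mean $\operatorname{tr}\Sigma\ge n/K$ and variance at most $2n$. Hence $\operatorname{Prob}(H^c)=o(1)$. On $H$,

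$$q_1\|w\|^2/a\ge q_1(1+1.805\,d/\operatorname{tr}\Sigma)\ge q_0+0.2d .$$

On $H^c$ we still have $q_1\|w\|^2/a\ge q_1$, and $\sqrt{q_0}-\sqrt{q_1}=O(d/\sqrt n)$. Since $f_n$ is bounded,

$$EF_n\big(\sqrt{q_1/a}\big)-(1-\alpha)\ge E\left[1_H\int_{\sqrt{q_0}/\|w\|}^{\sqrt{q_0+0.2d}/\|w\|}f_n(y)\,dy\right]-o(1)\,d/\sqrt n .$$

The variable $n\|w\|^2=E(\|U\|^2\mid\omega)$ has mean $\operatorname{tr}\Sigma$ and variance at most $2n$. So, with probability at least $1/2$, both $H$ and $|n\|w\|^2-\operatorname{tr}\Sigma|\le3\sqrt n$ hold. On that event the limits of integration equal $\sqrt n+O(1)$, and $f_n$ is bounded below between them by Appendix A.1. The limits differ by at least a constant times $d/\sqrt n$.

The expectation is therefore at least $c'd/\sqrt n$, where $c'>0$ depends only on $(\alpha,K)$. Together with (8), this proves (6) for large $C$. □

### B.2 Proof of Corollary 1

Use the coordinates of Appendix B.1. If $\theta\in\mathcal C(x)$, then $\|\theta-\hat\theta\|\le\sqrt{q_0}$ by Proposition 1. Hence $\|A\theta\|\le\|A\hat\theta\|+\sqrt{q_0}$ and $D(\theta)\ge\hat D$. A second application of the proposition gives $\theta\in\mathcal E(x)$.

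The set $\mathcal E(x)$ is nonempty because $\hat\theta\in\mathcal C(x)$. For large $C$ we have $q_0\le2n$, so the volume ratio is $\{1-\hat D/(2q_0)\}^{n/2}\le e^{-\hat D/8}$.

Finally, $\|A\hat\theta\|\le\|AX\|\le\|A\theta^\dagger\|+\|U\|$, and Gaussian concentration gives $\operatorname{Prob}(\|U\|>2\sqrt n)\le e^{-n/2}$. Outside that event, the denominator of $\hat D$ is at most $2\|A\theta^\dagger\|^2+27n$. □

### B.3 Proof of Proposition 2

Fix $\eta>0$ and let $n\to\infty$. Take

$$k=\lceil\eta n^{3/4}\rceil,\qquad A=M'M=\operatorname{diag}(I_k,n^{-2}I_{n-k}),\qquad\theta=\sqrt{q_0+4}\,e_1.$$

Then $\tau\ge k$. Keep the notation $X,G,L$ from Appendix B.1, and let $Q=\sum_{i\le k}X_i^2=n(1+o_p(1))$.

For $\lambda\le n$, the shrinkage factor on the second block is at most $1/n$. With $v=\lambda/(1+\lambda)$, it follows that

$$\hat R(\lambda,X)\ge v^2Q-2vk-2\ge-k^2/Q-2. \tag{9}$$

If $\hat\lambda\le n$, then (9) and $\hat R(\hat\lambda,X)\le0$ give $\hat v\le2k/Q+\sqrt{2/Q}=(2\eta+o_p(1))n^{-1/4}$, where $\hat v=\hat\lambda/(1+\hat\lambda)$. Hence

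$$U'G\le\hat v\Big(\theta_1|U_1|+\sum_{i\le k}U_i^2\Big)+\|U\|^2/n\le(2\eta^2+o_p(1))\sqrt n,$$

so $L\ge\|U\|^2-(4\eta^2+o_p(1))\sqrt n$.

If $\hat\lambda>n$, then $|\hat\theta_1|\le|X_1|/n$, so $L\ge\theta_1^2-2\theta_1|X_1|/n=q_0+2+o_p(1)$. By (9), this case occurs whenever $\hat R(\infty,X)=\|X\|^2-2n<-k^2/Q-2$.

The pair $((\|U\|^2-n)/\sqrt{2n},\,U_1)$ converges in distribution to independent standard normals $(Z_1,Z_2)$. Also $(q_0-n)/\sqrt{2n}\to\xi$, the $1-\alpha$ standard normal quantile. Combining the two cases,

$$\liminf_{n\to\infty}\operatorname{Prob}(L>q_0)\ge\operatorname{Prob}\big(Z_1>\xi+2\sqrt2\,\eta^2\ \text{ or }\ \xi+Z_1+\sqrt2Z_2<-\eta^2/\sqrt2\big).$$

As $\eta\to0$, the right side tends to

$$\alpha+\operatorname{Prob}(Z_1\le\xi,\ \xi+Z_1+\sqrt2Z_2<0)>\alpha.$$

For small $\eta$ and large $n$, therefore, $\operatorname{Prob}(L\le q_0)<1-\alpha\le\operatorname{Prob}(L\le q(\theta))$. The event $q_0<L\le q(\theta)$ has positive probability, which proves both claims. □

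### B.4 Proof of Proposition 3

It suffices to find, within any subsequence of sample sizes and parameters, a further subsequence along which coverage behaves as claimed.

**Step 1: Limits.** Put $\theta_T=\sqrt T\beta_T$ and $U_T=\sqrt T(\hat\beta-\beta_T)$. For $y\in\ker M$ we have $\hat\theta(x+y,\Sigma)=\hat\theta(x,\Sigma)+y$. Hence

$$h_T(v)=g\big(\hat\theta(\theta_T+v,\hat\Sigma)-\theta_T,\hat\Sigma\big)$$

is unchanged when $\theta_T$ is replaced by its projection on $(\ker M)^\perp$, and I make this replacement. Pass to a subsequence on which $\Sigma_T\to\Sigma\in\mathcal S$ and one of two cases holds.

*Case I:* $\|M\theta_T\|\to\infty$. Set $h(v)=g(v,\Sigma)$.

*Case II:* $\theta_T\to\theta$. Set $h(v)=g(\hat\theta(\theta+v,\Sigma)-\theta,\Sigma)$.

By Skorokhod's representation theorem, we may assume $(U_T,\hat\Sigma)\to(U,\Sigma)$ almost surely, with $U\sim N(0,\Sigma)$. Let $Z\sim N(0,I)$ be independent of these variables, and put $U_T^*=\hat\Sigma^{1/2}Z$ and $U^*=\Sigma^{1/2}Z$. By Lemma 1, $h_T(U_T)\to h(U)$ and $h_T(U_T^*)\to h(U^*)$ almost surely.

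**Step 2: Ties.** I claim that, almost surely,

$$1\{h_T(U_T^*)<h_T(U_T)\}\to1\{h(U^*)<h(U)\}. \tag{10}$$

Only the tie event $h(U^*)=h(U)$ needs attention. In Case I it has probability zero.

In Case II, Lemma 2(a) shows that a tie almost surely has $\hat\lambda=\infty$ at both $\theta+U$ and $\theta+U^*$. By Lemma 1(b), the same holds at the approximating points for large $T$. The estimation error at $\lambda=\infty$ is $\Theta(\infty)(\theta+v)-\theta$. There are three possibilities.

- If $\ker M=\{0\}$, the error does not depend on $v$. Hence $h_T(U_T^*)=h_T(U_T)$ for large $T$.
- If $\ker M\ne\{0\}$ and $g=g_2$, the statistic is a nonconstant polynomial in $v$, so ties have probability zero.
- If $\ker M\ne\{0\}$ and $g=g_\infty$, let $I_0$ index the coordinates that vanish on $\ker M$. The error in coordinate $i$ is $-\theta_i$ for $i\in I_0$, and is a nonconstant affine function of $v$ otherwise. If $I_0$ is empty, ties have probability zero. If not, a tie almost surely has the maximum attained only on $I_0$, at both points. This persists for large $T$, so again $h_T(U_T^*)=h_T(U_T)$.

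This proves (10). It also shows that $h(U)$ is continuously distributed in Case I, and in Case II under either additional condition of the proposition.

**Step 3: Coverage.** Let $\pi_T$ and $\pi$ be the expectations over $Z$ of the two indicators in (10). By dominated convergence, $\pi_T\to\pi$ almost surely. By the definition of a quantile, $\beta_T$ is covered if $\pi_T<1-\alpha$, and is not covered if $\pi_T>1-\alpha$.

If $F$ is the distribution function of $h(U)$, then $\pi=F(h(U)-)$, which is stochastically no larger than a uniform variable. Fatou's lemma gives

$$\liminf_T\operatorname{Prob}(\beta_T\in\hat{\mathcal C})\ge\operatorname{Prob}(\pi<1-\alpha)\ge1-\alpha .$$

If $F$ is continuous, $\pi$ is uniform and coverage converges to $1-\alpha$. This proves the second assertion. It also gives equality in the first, because any fixed $\beta$ with $M\beta\ne0$ falls under Case I. □

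### B.5 Proof of Proposition 4

Choose the subsequence and representation as in Appendix B.4, now with

$$h_T(v)=\{s'\hat\theta(\theta_T+v,\hat\Sigma)-s'\theta_T\}^2+\kappa(s'v)^2 .$$

The limit is $h(v)=(1+\kappa)(s'v)^2$ in Case I and $h(v)=J(\theta+v,s'\theta)$ in Case II. With $z$ as in Section 2.2, independent of the data, the simulated errors are

$$U_T^*=(I-\hat\zeta s')U_T+\hat\zeta\hat\sigma_sz\ \to\ U^*=\nu+\zeta\sigma_sz,\qquad\nu=(I-\zeta s')U,$$

where $\hat\zeta$ and $\hat\sigma_s$ are evaluated at $\hat\Sigma$.

The Gaussian variables $\nu$ and $s'U$ are uncorrelated, hence independent. The law of $U^*$ is thus that of $U$ given $|s'U|\le\sigma_sz_\delta$, which is absolutely continuous. So Lemma 1 applies at both points.

Given $(\nu,z)$, the vector $U$ is continuously distributed on the line through $\nu$ in direction $\zeta$. Ties therefore have probability zero, directly in Case I and by Lemma 2(b) in Case II. Hence (10) holds, and $\pi_T\to\pi$ almost surely, with expectations now taken over $z$.

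Conditional on $\nu$ and on $|s'U|\le\sigma_sz_\delta$, the variables $h(U)$ and $h(U^*)$ are independent with a common continuous law. So $\pi$ is conditionally uniform, and coverage converges to

$$\operatorname{Prob}\Big(|s'U|\le\sigma_sz_\delta,\ \pi<\frac{1-\alpha}{1-\delta}\Big)=1-\alpha .\qquad\square$$

### B.6 Proof of Proposition 5

Let $A=M'M=\operatorname{diag}(0,1,1)$ and $s=(1,1,0)'$. For every parameter value, let $U=\sqrt T(\hat\beta-\beta)\sim N(0,\Sigma)$ and $u=s'U$, and for large $T$ set

$$\hat\Sigma=\Sigma+T^{-1}\operatorname{sign}(uU_1)\,e_1e_1'.$$

Assumption 1 holds for any compact $\mathcal S$. Consider $\beta=0$ and

$$\Sigma=\begin{pmatrix}1&-1&0\\-1&2&0\\0&0&\sigma^2\end{pmatrix}.$$

Then $u$, $U_1$, and $Z_3=U_3/\sigma$ are independent standard normals. As $T\to\infty$, we have $\hat\sigma_s\to1$ and $\hat\zeta\to e_2$, while $\hat\zeta_1$ has the sign of $uU_1$. Minimizing the URE shows that $s'\hat\theta(x,\hat\Sigma)=x_1$ whenever $x_2^2+x_3^2\le2+\sigma^2$.

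The simulated data point is $x^*=U+\hat\zeta(\hat\sigma_sz-u)$, which tends to $(U_1,z-U_1,U_3)'$. Suppose that

$$\max\{(u-U_1)^2,(z-U_1)^2\}<2+\sigma^2(1-Z_3^2). \tag{11}$$

For large $T$, both $U$ and $x^*$ are then fully shrunk, so

$$J(U,0)=U_1^2,\qquad J(x^*,0)=\{U_1+\hat\zeta_1(\hat\sigma_sz-u)\}^2 .$$

If in addition $U_1\ne0$ and $u(z-u)<0$, then $J(x^*,0)<J(U,0)$ for large $T$. The event $u(z-u)<0$ has probability $\Phi(|u|)$ over $z$, where $\Phi$ is the standard normal distribution function.

When $|Z_3|<1$, condition (11) holds for each $z$ once $\sigma$ is large. So the probability $\pi_T$ over $z$ that $J(x^*,0)<J(U,0)$ satisfies

$$\liminf_{\sigma\to\infty}\liminf_{T\to\infty}\pi_T\ge\Phi(|u|)\quad\text{almost surely on }\{|Z_3|<1\}.$$

The true value is rejected when $\pi_T>1-\alpha$. By Fatou's lemma,

$$\liminf_{\sigma\to\infty}\liminf_{T\to\infty}\operatorname{Prob}(0\notin\hat{\mathcal C}_s)\ge2\alpha\operatorname{Prob}(|Z_3|<1)>1.36\,\alpha .$$

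Fixing a sufficiently large $\sigma$ completes the proof. □
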